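# A SHARP THRESHOLD FOR THE CONVERGENCE OF THE RIEMANNIAN SUBSPACE METHOD WITHOUT ISOMETRIC TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei (Pac. J. Optim. 15 (2019) 279–294) analysed a Riemannian version of the Yuan–Stoer subspace method, assuming that the differentiated retraction is an isometry at every step. We determine how far this assumption can be weakened when the pullbacks of $f$ are uniformly convex on a compact sublevel set. To a smooth retraction and vector transport we attach a defect $\nu\ge0$. If $\nu\|\operatorname{grad}f\|$ stays below the least eigenvalue of the pullback Hessian, the method converges linearly with Wolfe steps, provided it is restarted when its model is not positive definite. Whenever $\nu\not\equiv0$, this condition cannot be relaxed by any factor larger than one. This holds for every transport under the scaled BFGS rule, and for differentiated, projection and isometric transports under both rules of Yuan and Stoer. For a differentiated retraction with $\nu\not\equiv0$, we also construct uniformly convex functions on which the method, with sufficiently accurate line searches, converges to nonstationary points from all but an arbitrarily small fraction of the sublevel set. The examples apply to the QR retraction on the Stiefel manifold $St(p,n)$, $2\le p<n$.

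**Key words:** *subspace method, Riemannian manifold, vector transport, counterexample*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

Line search methods on manifolds move along a retraction and compare tangent vectors by a vector transport [1]. Their convergence proofs usually restrict the transport. Ring and Wirth [10] use isometries for the BFGS method and a nonexpansion condition for the Fletcher–Reeves method. Huang, Gallivan and Absil [6] combine isometry with a locking condition, which is replaced by a cautious update in [5]. For conjugate gradient methods one can rescale the transported direction instead [11–13], and Sato and Iwai [13] give numerical evidence that the unscaled Fletcher–Reeves method may fail.

Wei [14] carried the two-dimensional subspace method of Yuan and Stoer [15] over to manifolds. The analysis requires uniformly convex pullbacks, and it requires the differentiated retraction to be an isometry at each step (Assumption B there). The latter is a strong condition: if it holds for all short steps from a point, the retraction is a local isometry and the manifold is flat near that point. Section 5 of [14] asserts that it is unnecessary on compact manifolds, and runs the method on the Stiefel manifold with the QR retraction and the projection transport.

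We show that this assertion is false, and we find a condition that replaces isometry. For a uniformly convex $f$ we define a number $q(f)$, which compares a first-order defect $\nu$ of the transport with the convexity of $f$. Our results are as follows.

- If $q(f)<1$, the method converges linearly with Wolfe steps. It only needs a gradient restart when its model is not positive definite.
- For every retraction and transport with $\nu\not\equiv0$ and every $\eta>0$, the method with the scaled BFGS rule converges to nonstationary points for some $f$ with $q(f)<1+\eta$, from an open set of starting points. The same holds for the second rule of [15] with the usual transports.
- For a differentiated retraction with $\nu\not\equiv0$, and with no bound on $q(f)$, the failing starting points can fill a fraction $1-\eta$ of the sublevel set.

The failures occur for all sufficiently accurate line searches and persist under small perturbations of $f$. Every model along these runs is positive definite, so no restart takes place. The functions have small sublevel sets and large condition numbers. We do not decide the case $q(f)=1$.

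The closest counterexamples that we know in the literature are Euclidean ones for conjugate gradient and BFGS methods [3, 7, 9], which use nonconvex objectives; see also [4]. Our examples are uniformly convex, and the failure is caused by the transport.

Section 2 defines the defect, and Section 3 describes the method. Convergence is proved in Section 4. The examples are constructed in Section 5 and specialized to the Stiefel manifold in Section 6.

## 2 Notations, Definitions and Preliminary Results

Let $\mathcal M$ be a smooth Riemannian manifold of dimension $d\ge2$ with a smooth retraction $R$, and put $f_{R_x}=f\circ R_x$. A vector transport is a family of linear maps $\mathcal T_v:T_x\mathcal M\to T_{R_x(v)}\mathcal M$, smooth in $(x,v)$, with $\mathcal T_0=\mathrm{id}$. The *differentiated retraction* is $\mathcal T_v=\mathrm DR_x(v)$.

We call $\mathcal T$ *isometric to first order* if $\mathcal T_v^*\mathcal T_v=\mathrm{id}+O(\|v\|^2)$. On a submanifold of a Euclidean space, orthogonal projection onto the new tangent space has this property, because it removes an orthogonal component of relative size $O(\|v\|)$.

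**Definition 2.1.** Let $f\in C^2(\mathcal M)$ and let $\mathcal L$ be a compact sublevel set of $f$. For $x\in\mathcal L$ put
$$D_x=\{v\in T_x\mathcal M: R_x(tv)\in\mathcal L\ \text{ for } 0\le t\le1\}.$$
We call $f$ *uniformly convex on* $\mathcal L$ if there are $0<m\le M$ such that
$$m\|p\|^2\le \mathrm D^2f_{R_x}(v)(p,p)\le M\|p\|^2,\qquad x\in\mathcal L,\ v\in D_x,\ p\in T_x\mathcal M.$$

In [10, 14] the inequality is required on all of $R_x^{-1}(\mathcal L)$. In our examples this set equals $D_x$ whenever $R_x$ is injective (Lemma 5.2).

### 2.1 Wolfe conditions

Let $u$ be a unit descent direction at $x\in\mathcal L$. Put $\varphi(\lambda)=f(R_x(\lambda u))$ and $\varepsilon=-\varphi'(0)>0$. A step $\lambda>0$ is always required to satisfy $\lambda u\in D_x$, and no other upper bound is imposed. For $0<b_1<b_2<1$, the Wolfe conditions are
$$\varphi(\lambda)\le\varphi(0)-b_1\lambda\varepsilon,\tag{2.1}$$
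$$\varphi'(\lambda)\ge-b_2\varepsilon.\tag{2.2}$$
They involve the true derivative $\varphi'$, whichever transport is used for the search direction.

We call a step *$b$-accurate* if $|\varphi'(\lambda)|\le b\varepsilon$. Exact steps are $0$-accurate, and strong Wolfe steps are $b_2$-accurate. Both exist for uniformly convex $f$, by the usual one-dimensional argument [8].

### 2.2 The defect of a transport

**Definition 2.2.** For $u\in T_x\mathcal M$ let
$$N_x(u)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathcal T_{tu}^*\,\mathrm DR_x(tu)u .$$
The *defect* of $(R,\mathcal T)$ is the continuous nonnegative function
$$\nu(x)=\max\{\langle N_x(u),e\rangle:\ u,e\in T_x\mathcal M\text{ orthonormal}\}.$$
If $f$ is uniformly convex on $\mathcal L$, let $\mu(x)$ be the least eigenvalue of $\mathrm D^2f_{R_x}(0)$, and put
$$q(f)=\max_{x\in\mathcal L}\frac{\nu(x)\,\|\operatorname{grad}f(x)\|}{\mu(x)}.$$

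Let $a_x$ be the symmetric bilinear map for which $a_x(u,u)$ is the covariant acceleration of $t\mapsto R_x(tu)$ at $t=0$. Differentiating $\langle \mathrm DR_x(tu)u,\mathcal T_{tu}e\rangle$ gives
$$\langle N_x(u),e\rangle=\begin{cases}\langle a_x(u,u),e\rangle&\text{for the projection},\\ \langle a_x(u,u),e\rangle+\langle u,a_x(u,e)\rangle&\text{for the differentiated retraction}.\end{cases}\tag{2.3}$$
Thus $\nu\equiv0$ for these two transports if $R$ is a second-order retraction [2], that is, if $a_x\equiv0$. Also $\nu\equiv0$ for an isometric transport satisfying the locking condition of [6], since then $\mathcal T_{tu}^*\mathrm DR_x(tu)u$ is parallel to $u$.

**Lemma 2.3.** *Let $f\in C^2(\mathcal M)$, $\|u\|=1$, $g=\operatorname{grad}f(x)$, $s=\lambda\mathcal T_{\lambda u}u$ and $y=\operatorname{grad}f(R_x(\lambda u))-\mathcal T_{\lambda u}g$. As $\lambda\to0$,*
$$\langle y,s\rangle=\lambda^2\big[\mathrm D^2f_{R_x}(0)(u,u)-\langle g,N_x(u)\rangle+o(1)\big],$$
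*uniformly in $u$ and in $x$ from a compact set.*

*Proof.* Put $\tilde u=\mathrm DR_x(\lambda u)^{-1}\mathcal T_{\lambda u}u=u+O(\lambda)$. Then
$$\mathcal T_{\lambda u}^*\mathcal T_{\lambda u}u=\mathcal T_{\lambda u}^*\mathrm DR_x(\lambda u)\tilde u=\tilde u+\lambda N_x(u)+O(\lambda^2).$$
Hence
$$\langle y,s\rangle/\lambda=\big[\mathrm Df_{R_x}(\lambda u)-\mathrm Df_{R_x}(0)\big]\tilde u-\lambda\langle g,N_x(u)\rangle+O(\lambda^2),$$
and Taylor's formula gives the result. □

## 3 Subspace Method on Riemannian Manifolds

We write $g_k=\operatorname{grad}f(x_k)$. Given the search direction $p_k$ and the step $\lambda_k$, put
$$u^{(k)}=p_k/\|p_k\|,\qquad \varepsilon_k=-\langle g_k,u^{(k)}\rangle,\qquad x_{k+1}=R_{x_k}(\lambda_ku^{(k)}).$$
With $\mathcal T=\mathcal T_{\lambda_ku^{(k)}}$, we abbreviate
$$g=g_{k+1},\qquad w=\mathcal Tu^{(k)},\qquad s=\lambda_kw,\qquad y=g-\mathcal Tg_k .$$

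The method of [14, 15] minimizes a quadratic model on $\operatorname{span}\{g,s\}$. The model Hessian $B$ satisfies $Bs=y$ and $\langle Bg,g\rangle=\rho$. If the model is positive definite, its minimizer is
$$p_{k+1}=\frac{\big(\langle g,y\rangle\langle g,s\rangle-\langle y,s\rangle\|g\|^2\big)g+\big(\langle g,y\rangle\|g\|^2-\rho\langle g,s\rangle\big)s}{\rho\langle y,s\rangle-\langle g,y\rangle^2}.\tag{3.1}$$
The two choices of $\rho$ are the scaled BFGS rule
$$\rho=\frac{\langle y,s\rangle}{\|s\|^2}\Big(\|g\|^2-\frac{\langle g,s\rangle^2}{\|s\|^2}\Big)+\frac{\langle g,y\rangle^2}{\langle y,s\rangle}\tag{3.2}$$
and the rule
$$\rho=2\,\frac{\langle g,y\rangle^2}{\langle y,s\rangle}.\tag{3.3}$$
Without isometry, $\langle y,s\rangle$ need not be positive. We therefore add a restart.

**Algorithm.**

- *Step 1.* Choose $x_0\in\mathcal L$ and one of the rules (3.2), (3.3). Put $p_0=-g_0$ and $k=0$.
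- *Step 2.* If $g_k=0$, stop. Otherwise choose $\lambda_k$ and compute $x_{k+1}$.
- *Step 3.* If $g,s$ are linearly independent, $\langle y,s\rangle>0$ and $\rho\langle y,s\rangle>\langle g,y\rangle^2$, use (3.1). Otherwise *restart* with $p_{k+1}=-g$.
- *Step 4.* Increase $k$ and return to Step 2.

If $g$ and $s$ are collinear and $\langle y,s\rangle>0$, the direction in [14] is also a positive multiple of $-g$.

**Lemma 3.1.** *Suppose that (3.1) is used and $\langle g,y\rangle\ne0$. Put*
$$\xi=\langle g,w\rangle,\qquad \tau=\|g\|^2\frac{\langle y,w\rangle}{\langle y,g\rangle},\qquad \omega_k=\frac{\rho\langle y,s\rangle}{\langle g,y\rangle^2}-1.$$
*Then $p_{k+1}$ is a positive multiple of*
$$\tilde p=\big(\tau-(1+\omega_k)\xi\big)w-\tau(\tau-\xi)\frac{g}{\|g\|^2},\qquad\text{and}\qquad -\langle g,\tilde p\rangle=(\tau-\xi)^2+\omega_k\xi^2.\tag{3.4}$$
*Rule (3.3) gives $\omega_k=1$, and rule (3.2) gives $0<\omega_k\le\tau^2/(\|g\|\|w\|)^2$.*

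*Proof.* Substituting the definitions into (3.1) gives $p_{k+1}=\lambda_k\tilde p/(\omega_k\langle y,w\rangle)$. The remaining assertions follow by direct substitution. □

**Lemma 3.2.** *If $\langle y,s\rangle\ge c\|y\|\|s\|$ with $0<c\le1$, then $\varepsilon_{k+1}\ge c^4\|g\|/10$.*

*Proof.* This is clear after a restart, so assume that (3.1) is used.

For (3.2), take an orthonormal basis $e=s/\|s\|$, $e'$ of $\operatorname{span}\{g,s\}$. In this basis the model Hessian is a positive multiple of
$$\begin{pmatrix}1&t\\ t&1+t^2\end{pmatrix},\qquad t=\frac{\langle y,e'\rangle}{\langle y,e\rangle},\qquad 1+t^2\le c^{-2}.$$
This matrix has determinant one, so its condition number is at most $(2+t^2)^2\le4c^{-4}$. Hence $\varepsilon_{k+1}\ge c^4\|g\|/4$.

For (3.3), positive rescaling of $g$ and $w$ does not change the direction of $\tilde p$, so let $\|g\|=\|w\|=1$. Then $|\tau|\ge c$ and $|\xi|\le1$. By (3.4),
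$$-\langle g,\tilde p\rangle\ge\tau^2/2,\qquad \|\tilde p\|\le\tau^2+2|\tau|+2\le5\tau^2/c^2 .$$
The ratio is at least $c^2/10$. □

## 4 Convergence Analysis

The next theorem needs neither Assumption B nor condition (4.3) of [14]. Its proof combines Lemma 2.3 with Zoutendijk's classical argument [8].

**Theorem 4.1.** *Let $f$ be uniformly convex on $\mathcal L$ with $q(f)<1$. Run the algorithm from $x_0\in\mathcal L$, with either rule and with Wolfe steps. Then it stops at a local minimizer, or it converges to a local minimizer $x^*$. In the second case there are $C>0$ and $r\in(0,1)$ such that, for large $k$,*
$$f(x_{k+1})-f(x^*)\le r\,\big(f(x_k)-f(x^*)\big),\qquad \operatorname{dist}(x_k,x^*)\le Cr^{k/2}.$$

*Proof.* Every stationary point in $\mathcal L$ is a nondegenerate local minimizer, so there are finitely many. Suppose that the run is infinite. From $m\le\varphi''\le M$, (2.1) and (2.2) we obtain
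$$\frac{(1-b_2)\varepsilon_k}{M}\le\lambda_k\le\frac{2\varepsilon_k}{m},\qquad f(x_k)-f(x_{k+1})\ge\frac{b_1(1-b_2)}{M}\varepsilon_k^2.\tag{4.1}$$
Thus $\varepsilon_k\to0$ and $\lambda_k\to0$.

Splitting $g_k$ into its components along and orthogonal to $u^{(k)}$ gives
$$\langle g_k,N_{x_k}(u^{(k)})\rangle\le\nu(x_k)\|g_k\|+O(\varepsilon_k).$$
By Lemma 2.3, $\langle y,s\rangle\ge\frac12(1-q(f))m\lambda_k^2$ for large $k$. Both $\|y\|$ and $\|s\|$ are $O(\lambda_k)$. Lemma 3.2 therefore gives $\varepsilon_k\ge c\|g_k\|$ for some $c>0$ and all large $k$.

It follows that $\|g_k\|\to0$. Since the steps tend to zero and the stationary points are isolated, $x_k$ converges to one of them, say $x^*$. Near $x^*$ the quantities $\|\operatorname{grad}f(x)\|^2$, $f(x)-f(x^*)$ and $\operatorname{dist}(x,x^*)^2$ are comparable. The two estimates now follow from (4.1). □

## 5 Nonconvergence Analysis

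Throughout this section we make the following assumption.

**Assumption H.** There is a point $\bar x$ with $h:=\nu(\bar x)>0$. If rule (3.3) is used, then $\mathcal T$ is the differentiated retraction or is isometric to first order.

The idea is to make the two terms in Lemma 2.3 cancel for a direction tangent to a level set. We first show that nearby runs can be attracted to such configurations while $\langle y,s\rangle$ stays positive. We then modify the function so that the initial steepest descent step enters the attracting region.

### 5.1 A trapping region

Choose an orthonormal basis $e_1,\dots,e_d$ of $T_{\bar x}\mathcal M$ with $\langle N_{\bar x}(e_1),e_2\rangle=h$. We work in the local chart $z=R_{\bar x}^{-1}(x)$. Derivatives and the Euclidean norm $|\cdot|$ refer to this chart, and $z_i,u_i$ denote components. The metric is $I+O(|z|)$. Since $R_0(v)=v$,
$$R_z(v)=z+v+O(|z||v|^2),\qquad \mathrm D^2R_z(v)=O(|z|).\tag{5.1}$$

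There are smooth vector functions $E,E'$ of $(z,u,\lambda)$ such that
$$w=\mathcal T_{\lambda u}u=u+\lambda E',\qquad \mathcal T_{\lambda u}^*w=w+\lambda E.$$
At the *base point* $(z,u,\lambda)=(0,e_1,0)$ we have $E=N_{\bar x}(e_1)$, so $E_2=h$. Define $\sigma$ by $E_2'=(\sigma-1)h$ at the base point. Then $\sigma=1$ for the differentiated retraction, and $\sigma=0$ if $\mathcal T$ is isometric to first order.

Put $\omega=0$ for rule (3.2) and $\omega=1$ for rule (3.3). One iteration will be described by the following functions of two real variables $X,\chi$, with a parameter $\delta$:
$$\hat\tau=X-2+\Big(\sigma+\frac{1-\delta}2\Big)\chi,\qquad \hat\xi=\sigma\chi-1,\qquad \Delta=\hat\tau-(1+\omega)\hat\xi,$$
$$\hat r=\frac{(\hat\tau-\hat\xi)^2+\omega\hat\xi^2}{\Delta},\qquad \Psi=\frac{X-\delta\chi}{\hat r}.$$
Choose $\delta$ and $X_*$ from the table. Its last four columns are the values at $(X,\chi)=(X_*,1)$.

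| Case | $\delta$ | $X_*$ | $\hat\tau$ | $\Delta$ | $\hat r$ | $\partial_X\Psi$ |
|---|---|---|---|---|---|---|
| $\omega=0,\ \sigma\ne1/2$ | $2/3$ | $4/3$ | $\sigma-1/2$ | $1/2$ | $1/2$ | $-2/3$ |
| $\omega=0,\ \sigma=1/2$ | $7/15$ | $7/5$ | $1/6$ | $2/3$ | $2/3$ | $-3/5$ |
| $\omega=1,\ \sigma=1$ | $2/3$ | $4/3$ | $1/2$ | $1/2$ | $1/2$ | $-2/3$ |
| $\omega=1,\ \sigma=0$ | $1/6$ | $5/4$ | $-1/3$ | $5/3$ | $13/15$ | $3/4$ |

In each case $\Psi(X_*,1)=X_*$, and this fixed point is attracting. Hence there are a compact interval $J$ centred at $X_*$ and a number $\eta_1\in(0,\frac1{10}]$ such that
$$\hat\tau\ne0,\qquad\Delta>0,\qquad0<\hat r<\tfrac78,\qquad\Psi\in\operatorname{int}J\qquad\text{for }X\in J,\ |\chi-1|\le\eta_1.\tag{5.2}$$

Let $\beta$ have the sign of $\hat\tau$, let $L>0$, and define
$$f_1(z)=z_2+\frac h2z_1^2+\beta\Big(z_1z_2+\frac{(3-\delta)h}6z_1^3\Big)+\frac L2\sum_{i\ge2}z_i^2 .$$
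We consider $F=f_1+\psi$, where $\psi$ is small in $C^3$.

A *state* is a pair $(z,u)$ of a point and a unit search direction. Put $\varepsilon=-\mathrm DF(z)u$ and $z^+=R_z(\lambda u)$. We have $\langle y,w\rangle=\mathrm DF(z^+)w-\mathrm DF(z)(w+\lambda E)$. Thus $A=\langle y,w\rangle/\lambda$ is given by
$$A(z,u,\lambda)=\int_0^1\mathrm D^2F\big(z+t(z^+-z)\big)\Big(\frac{z^+-z}\lambda,w\Big)\,\mathrm dt-\mathrm DF(z)E.\tag{5.3}$$
This formula defines a $C^1$ function near the base point, also for $\lambda=0$ and for nonunit $u$. Put
$$V(z,u)=A(z,u,0)/\beta+2\varepsilon.$$
We call a step *regular* if $\lambda=\chi\varepsilon/h$ with $|\chi-1|\le\eta_1$.

**Lemma 5.1.** *Let $|\beta|$ be sufficiently large and let $L>0$ be arbitrary. Suppose that $|z|+|u-e_1|+\|\psi\|_{C^3}$ is sufficiently small, depending on $\beta$ and $L$, and that*
$$\varepsilon>0,\qquad V/\varepsilon\in J.\tag{5.4}$$
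*Then every run for $F$ from the state $(z,u)$ with regular steps is infinite and never restarts. At each step $\varepsilon$ is multiplied by a factor in $(0,\frac78)$. The states converge and remain within $C\varepsilon$ of $(z,u)$, where $C$ is independent of $\beta$ and $L$.*

*Proof.* In this proof $o(1)$ tends to zero with $|z|+|u-e_1|+\|\psi\|_{C^3}$, for fixed $\beta,L$. The symbol $\mathcal E$ denotes any quantity bounded by $C/|\beta|+o(1)$, with $C$ independent of $\beta,L$. Put $X=V/\varepsilon$.

We first find the derivatives of $A$ and $V$ at the base point for $\psi=0$. Formula (5.3) is linear in $F$, so we treat the terms of $f_1$ separately.

- The term $z_2+hz_1^2/2$ contributes the value $h-E_2=0$, with derivatives independent of $\beta$ and $L$.
- The term containing $L$ contributes, to first order, a linear form in $z_2,\dots,z_d$.
- The term containing $\beta$ contributes, to first order, $\beta$ times
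$$2u_2+(\sigma-1)h\lambda+(3-\delta)h\big(z_1+\tfrac\lambda2\big)-hz_1-E_1z_2 .$$

Also, to first order,
$$\varepsilon=-u_2-hz_1-\beta z_2.\tag{5.5}$$
The leading terms in $u_2$ cancel in $V$. By continuity, near the base point and for small $\psi$,
$$\frac{\partial_\lambda A}\beta=\Big(\sigma+\frac{1-\delta}2\Big)h+\mathcal E,\qquad\partial_{z_1}V=-\delta h+\mathcal E,\qquad\partial_uV=\mathcal E.\tag{5.6}$$
The other derivatives of $V$ are bounded for fixed $\beta,L$.

Now take a regular step, and let $g=\operatorname{grad}F(z^+)=e_2+o(1)$. The function $\xi=\mathrm DF(z^+)w$ equals $-\varepsilon$ at $\lambda=0$. Its $\lambda$-derivative is $h+(\sigma-1)h+o(1)$. Hence
$$\xi=-\varepsilon+(\sigma h+o(1))\lambda=(\hat\xi+o(1))\varepsilon.\tag{5.7}$$
Since $A(z,u,0)/\beta=V-2\varepsilon$, formula (5.6) gives $A/\beta=(\hat\tau+\mathcal E)\varepsilon$. By the choice of the sign of $\beta$, we have $\langle y,s\rangle=\lambda^2A>0$. Moreover,
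$$\frac{\langle y,g\rangle}\lambda=\frac{\mathrm DF(z^+)-\mathrm DF(z)}\lambda\,g+\mathrm DF(z)\frac{g-\mathcal T_{\lambda u}^*g}\lambda=\beta(1+\mathcal E)\neq0 .$$
The vectors $g=e_2+o(1)$ and $w=e_1+o(1)$ are independent, so there is no restart. In Lemma 3.1 we have
$$\tau=(\hat\tau+\mathcal E)\varepsilon,\qquad\omega_k=\omega+o(1).$$

The coefficient of $w$ in (3.4) is $(\Delta+\mathcal E)\varepsilon>0$. Dividing by it and normalizing, we find that the new state $(z^+,u^+)$ satisfies
$$\varepsilon^+=(\hat r+\mathcal E)\varepsilon,\qquad|u^+-u|\le C\varepsilon,\qquad z^+-z=\lambda(e_1+o(1)).$$
By (5.6), $V^+=V-(\delta\chi+\mathcal E)\varepsilon$. Therefore $V^+/\varepsilon^+=\Psi(X,\chi)+\mathcal E$.

The conditions (5.2) are strict and hold on a compact set. So for large $|\beta|$, in a small neighbourhood of the base point, (5.4) is preserved and $\varepsilon^+<\frac78\varepsilon$. Each step changes the state by at most $C\varepsilon$, and these bounds form a geometric series. By induction, a run that starts close enough to the base point stays in that neighbourhood and converges. □

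Since $\varphi''=h+o(1)$, regular steps also satisfy
$$\varphi'(\lambda)=(\chi-1+o(1))\varepsilon,\qquad F(z)-F(z^+)=\big(1-\tfrac\chi2+o(1)\big)\lambda\varepsilon.\tag{5.8}$$
In particular, they satisfy (2.1) with $b_1=1/3$.

### 5.2 Entering the trapping region

The parameters are chosen in the following order: a number $K\ge1$, then $\beta$, then $L$, and finally a small $\kappa>0$. From now on $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to0$ and may depend on $K,\beta,L$. Constants denoted by $C$ do not depend on these parameters. We always assume $\|\psi\|_{C^3}\le\kappa^3$.

The first lemma converts convexity in the chart into uniform convexity.

**Lemma 5.2.** *Let $f$ and $r$ depend on $\kappa$, with $r\to0$. Suppose that a sublevel set $\mathcal L$ of $f$ lies in $\{|z|\le r\}$. Suppose also that, uniformly for $|z|\le5r$,*
$$\mathrm D^2f(z)\succeq\mu_0(z)I\succ0,\qquad r|\mathrm Df(z)|=o(\mu_0(z)).$$
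*Then, for small $\kappa$, $f$ is uniformly convex on $\mathcal L$. For $z\in\mathcal L$ we have $\mu(z)\ge(1-o(1))\mu_0(z)$ and*
$$D_z=\{v:|v|\le3r,\ R_z(v)\in\mathcal L\}.$$
*If $R_z$ is injective, then $D_z=R_z^{-1}(\mathcal L)$.*

*Proof.* For $z\in\mathcal L$ and $|v|\le3r$, the chain rule and (5.1) give
$$\mathrm D^2f_{R_z}(v)\succeq(1-o(1))\,\mu_0(R_z(v))\,I.$$
So $f_{R_z}$ is strongly convex on the ball $|v|\le3r$. The boundary of this ball is mapped outside $\mathcal L$, which proves the formula for $D_z$. Compactness supplies $m$ and $M$. Finally, $R_z$ is $C^1$-close to a translation on the ball, so the image of the ball contains $\mathcal L$. This proves the last assertion. □

Define
$$\gamma=\frac1{2+2|\sigma-1|},\qquad j_0=(\sigma-1)\gamma,\qquad r_0=\frac{1+\omega j_0^2}{1-\omega j_0},\qquad c_0=\frac{X_*r_0}\delta .$$
Then $|j_0|<\frac12$ and $\omega j_0\le0$, so $0<r_0\le1$. Put
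$$z_*=-\frac{c_0\kappa}he_1,\qquad u_*=e_1+c_0\kappa e_2,$$
and introduce affine coordinates $(t,\zeta)$ by $z=z_*+tu_*+\zeta$ with $\zeta_1=0$. The function
$$\Lambda(z)=\int_0^t\|u_*\|^2_{z_*+t'u_*}\,\mathrm dt'+\langle u_*,\zeta\rangle_{z_*+tu_*}$$
has derivatives bounded uniformly in $\kappa$, and its Riemannian gradient equals $u_*$ on the line $\zeta=0$. For a constant $H>0$, define
$$f_2(z)=f_1(z_*)-H\kappa^2-\kappa\Lambda(z)+\tfrac12\sqrt\kappa\,|z-z_*|^2 .$$

Note that $\mathrm Df_1(z_*)u_*=O(\kappa^2)$. In the region $t=O(\kappa)$, $\zeta=O(\kappa^2)$, Taylor's formula gives
$$F-f_1(z_*)=\zeta_2+\tfrac h2t^2+o(\kappa^2),\qquad \mathrm DF\,u_*=ht+o(\kappa),\tag{5.9}$$
$$f_2-f_1(z_*)=-H\kappa^2-\kappa t+o(\kappa^2),\qquad\operatorname{grad}(f_2+\psi)=-(\kappa-\sqrt\kappa\,t)u_*+O(\kappa^{5/2}).\tag{5.10}$$

We consider starting points $x_0$ with coordinates $-K\kappa\le t_0\le-\gamma\kappa/(2h)$ and $\zeta^{(0)}=O(\kappa^2)$. If $\sigma\ne1$, we require in addition that $t_0=-\gamma\kappa/h+o(\kappa)$. A *model run* from $x_0$ is a sequence generated by the formulas of Section 3 under the following conventions.

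- We take $g_0=\operatorname{grad}(f_2+\psi)(x_0)$, and all later gradients are those of $F$.
- The first step ends at a point with $t=\theta\kappa/h$, where $|\theta|\le\eta_2$.
- All later steps are regular.

The constant $\eta_2\in(0,\gamma/8]$ is fixed in the next proof and depends only on $\sigma$ and $\omega$. Put
$$b_*=\tfrac12\min\{\eta_1,\eta_2\}.$$
In particular, $b_*$ can be taken to be an absolute constant for differentiated retractions and for transports that are isometric to first order.

**Lemma 5.3.** *Let $|\beta|$ be large in terms of $K$, and let $\kappa$ be small.*

*(a) Every model run is infinite, never restarts, and converges to a point $z=O(\kappa)$. It satisfies*
$$\zeta(x_1)=\zeta^{(0)}+o(\kappa^2),\qquad\sum_{k\ge1}\lambda_k\le C\kappa,\qquad|u^{(k)}-e_1|\le CK\kappa,$$
*and both $t$ and $F-f_2$ increase along $x_1,x_2,\dots$.*

*(b) Let $f$ satisfy the hypotheses of Lemma 5.2, with $x_0\in\mathcal L$ and $f=f_2+\psi$ near $x_0$. Suppose that, for every model run from $x_0$, we have $f=F$ near each $x_k$ with $k\ge1$, and the first step satisfies (2.1) for $f$ with $b_1=1/3$. Then every run for $f$ from $x_0$ with $b_*$-accurate steps is a model run.*

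*Proof.* (a) By (5.10), $\|g_0\|=\kappa+o(\kappa)$, and $u^{(0)}$ is a positive multiple of $u_*+o(\kappa)$. With (5.1), this gives $\zeta(x_1)=\zeta^{(0)}+o(\kappa^2)$ and $\lambda_0=\theta\kappa/h-t_0+o(\kappa)$.

The first equality in (5.7) holds for any short step, with $-\varepsilon$ understood as $\mathrm DF(x_0)u^{(0)}=ht_0+o(\kappa)$. Hence
$$\xi=(j+o(1))\kappa,\qquad j=\theta+(\sigma-1)(\gamma+\theta).$$
Since $y=g_1+\|g_0\|w$, we get
$$\langle y,w\rangle=(1+j+o(1))\kappa,\qquad\langle y,g_1\rangle=1+o(1),\qquad\tau-\xi=\kappa+o(\kappa).$$
For small $\eta_2$, both $1+j$ and $1-\omega j$ are positive. So there is no restart, and (3.4) gives
$$\varepsilon_1=\Big(\frac{1+\omega j^2}{1-\omega j}+o(1)\Big)\kappa,\qquad|u^{(1)}-e_1|\le CK\kappa .$$

The first chart coordinate of $x_1$ is $(\theta-c_0)\kappa/h$, and the others are $O(\kappa^2)$. Since $V(0,e_1)=O(\kappa^3)$, formula (5.6) yields
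$$\big|V(x_1,u^{(1)})-\delta(c_0-\theta)\kappa\big|\le\big(CK/|\beta|+o(1)\big)\kappa .$$
At $\theta=0$, the ratio of the leading terms of $V$ and $\varepsilon_1$ is $\delta c_0/r_0=X_*$. We can therefore fix $\eta_2$, and then take $|\beta|$ large, so that (5.4) holds at $(x_1,u^{(1)})$ and $\varepsilon_1\le\frac32\kappa$.

Lemma 5.1 now gives convergence and the stated bounds. For $k\ge1$, the step is $\lambda_k(e_1+o(1))$, so $t$ increases and $f_2$ decreases by $(1+o(1))\kappa\lambda_k$. By (5.8), $F$ decreases by at most $(\frac{11}{20}\cdot\frac32+o(1))\kappa\lambda_k$. Hence $F-f_2$ increases.

(b) We use induction on $k$. The shortest and the longest steps allowed in a model run decrease $f$, so they lie in $D_{x_k}$ by Lemma 5.2. At these two steps, $\varphi'/\varepsilon_k$ equals $\mp\eta_2+o(1)$ if $k=0$, by (5.9), and $\mp\eta_1+o(1)$ if $k\ge1$, by (5.8). Since $\varphi'$ is strictly increasing on the admissible interval, every $b_*$-accurate step lies between them. □

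### 5.3 The examples

We say that the algorithm *stalls* from $x_0$ if every run from $x_0$ with $b_*$-accurate steps has the following properties: it is infinite, it never restarts, its steps satisfy (2.1) with $b_1=1/3$, and it converges to a nonstationary point.

This covers every strong Wolfe line search with $b_2\le b_*$. It also covers the exact line search, whose steps then satisfy the strong Wolfe conditions for all $b_1\le1/3$ and all $b_2$.

Fix a smooth convex function $\Phi$ with $\Phi(t)=\max\{t,0\}$ for $|t|\ge\kappa^3$. For a convex $\tilde f_1$, the smoothed maximum $G=f_2+\Phi(\tilde f_1-f_2)$ satisfies $G\ge f_2$ and
$$\mathrm DG=\Phi'\,\mathrm D\tilde f_1+(1-\Phi')\mathrm Df_2,\qquad\mathrm D^2G\succeq\Phi'\,\mathrm D^2\tilde f_1+(1-\Phi')\mathrm D^2f_2,\tag{5.11}$$
where $0\le\Phi'\le1$ and $\mathrm D^2f_2=\sqrt\kappa\,I+O(\kappa)$.

The functions below are defined on a small chart ball whose radius is independent of $\kappa$. Before adding $\psi$, we extend them to $\mathcal M$ by blending with the constant $1$ on the outer half of the ball. There $f_2$ is at least a positive multiple of $\sqrt\kappa$, while the levels we use are $O(\kappa^2)$. The extension therefore does not change the sublevel sets.

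**Theorem 5.4.** *Under Assumption H, for every $\eta>0$ there are $f\in C^\infty(\mathcal M)$, a compact sublevel set $\mathcal L$ and a nonempty open set $U\subset\mathcal L$ such that $f$ is uniformly convex on $\mathcal L$,*
$$q(f)<1+\eta,$$
*and the algorithm stalls from every point of $U$. These properties persist under sufficiently small $C^3$ perturbations of $f$.*

*Proof.* Take $K=1+1/h$ and $H=\gamma/(2h)$, and choose $\beta$ as in Lemma 5.3. Put $h'=h/(1+\eta/2)$. Choose $L$, and then the chart ball, so that $\mathrm D^2f_1\succ h'I$ on the ball. Define
$$f=f_2+\Phi(f_1-f_2)+\psi,\qquad\mathcal L=\{f\le f_1(z_*)+\kappa^2/h\}.$$
The choice $\psi=0$ gives the example, and general $\psi$ gives its stability.

Since $f\ge f_2-O(\kappa^3)$, the set $\mathcal L$ lies in a ball of radius $r=O(\sqrt\kappa)$. For $|z|\le5r$ we have $|\mathrm Df_1|=1+o(1)$ and $|\mathrm Df_2|=O(\kappa)$. By (5.11),
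$$|\mathrm Df|\le(1+o(1))\Phi'+O(\kappa),\qquad \mathrm D^2f\succeq\mu_0I,\qquad\mu_0=(1-o(1))\big(\Phi'h'+(1-\Phi')\sqrt\kappa\big).$$
Thus Lemma 5.2 applies. As $\nu=h+o(1)$ on $\mathcal L$, we obtain $q(f)\le h/h'+o(1)<1+\eta$.

Let $U$ be the open ball of radius $\kappa^3$ about the point $t=-\gamma\kappa/h$, $\zeta=0$. By (5.9) and (5.10), on $U$ we have
$$f_1-f_2=-\frac{\gamma(1-\gamma)}{2h}\kappa^2+o(\kappa^2).$$
So $f=f_2+\psi$ on $U$, and $U\subset\mathcal L$. At the end of the first step of a model run,
$$F-f_2\ge(\gamma/2-\eta_2+o(1))\,\kappa^2/h .$$
By Lemma 5.3(a), this lower bound holds at all later iterates and at their limit. Hence $f=F$ near all these points.

Finally, since $|\theta|\le\gamma/8$,
$$\frac{f(x_0)-f(x_1)}{\lambda_0\varepsilon_0}=\frac{\gamma-\theta^2}{2(\gamma+\theta)}+o(1)>\frac13 .$$
Lemma 5.3(b) applies, so every $b_*$-accurate run is a model run. At its limit, $\|\operatorname{grad}f\|=1+o(1)$. □

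Thus the constant $1$ in Theorem 4.1 is optimal for each pair $(R,\mathcal T)$ covered by Assumption H.

The set $U$ above is small. For the transport used in the theory of [14], failure can be the typical outcome.

**Theorem 5.5.** *Let $\mathcal T$ be the differentiated retraction, suppose that $\nu\not\equiv0$, and use either rule. For every $\eta>0$ there are $f\in C^\infty(\mathcal M)$, a compact sublevel set $\mathcal L$ on which $f$ is uniformly convex, and a nonempty open set $U\subset\mathcal L$ with*
$$\operatorname{vol}(U)\ge(1-\eta)\operatorname{vol}(\mathcal L),$$
*such that the algorithm stalls from every point of $U$. These properties persist under sufficiently small $C^3$ perturbations of $f$.*

*Proof.* Here $\sigma=1$, so Lemma 5.3 allows long first steps. We make $\mathcal L$ nearly a long box, on most of which $f=f_2+\psi$.

*Construction.* Take $K$ large, $H=2\sqrt K$ and $h_0=1/(4K)<h$. Let $\Theta$ be a smooth function of $t$ such that $0\le\Theta''\le h-h_0$ and
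$$\Theta=0\ \text{ for }t\ge-\frac\kappa{4h},\qquad\Theta''=h-h_0\ \text{ for }t\le-\frac\kappa{2h}.$$
On $[-K\kappa,0]$, the derivative of $ht^2/2-\Theta$ has modulus at most $\kappa/2+h_0K\kappa$. Therefore
$$\tfrac h2t^2-\Theta(t)\le\tfrac34\kappa|t|,\qquad-K\kappa\le t\le0.\tag{5.12}$$
Put $\tilde f_1=f_1-\Theta(t)$, and note that $t$ differs from $z_1$ by a constant. Choose $\beta$ as in Lemma 5.3. Then choose $L$ and the chart ball so that $\mathrm D^2\tilde f_1\succeq(h_0/4)I$ on the ball.

In the scaled coordinates $\bar t=t/\kappa$, $\bar\zeta=\zeta/\kappa^2$, let $Q$ be the box
$$-K\le\bar t\le\sqrt K,\qquad|\bar\zeta_2|\le\sqrt K,\qquad|\bar\zeta_i|\le K^2\quad(i\ge3).$$
Let $Q_1$ be obtained by moving each face outwards by one. Choose a smooth, convex, globally Lipschitz function $W(\bar t,\bar\zeta)\ge0$ that vanishes on $Q$ and is at least $2K^2$ on $\partial Q_1$. A sum of functions of one variable will do. Define
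$$f=f_2+\Phi(\tilde f_1-f_2)+\kappa^2W+\psi,\qquad\mathcal L=\{f\le f_1(z_*)+K^2\kappa^2\}.$$

*Uniform convexity.* By (5.9) and (5.10), for large $K$ the function $f$ is below this level on $Q$, where we also use (5.12), and above it on $\partial Q_1$. Since $f$ is convex on the inner half of the chart ball,
$$Q\subset\mathcal L\subset Q_1.$$
So $\mathcal L$ lies in a ball of radius $r=O(\kappa)$. For $|z|\le5r$ we have $|\mathrm Df|=O(1)$ and $\mathrm D^2f\succeq\frac12\sqrt\kappa\,I$. Hence Lemma 5.2 applies.

*The starting points.* Let $U$ be the open box
$$-K<\bar t<-K^{3/4},\qquad|\bar\zeta_2|<\sqrt K-K^{1/4},\qquad|\bar\zeta_i|<K^2-K^{3/2}\quad(i\ge3).$$
The ratio of the coordinate volumes of $U$ and $Q_1$ tends to one as $K\to\infty$, and the Riemannian density is $1+O(\kappa)$. This gives the volume bound. On $U$, formulas (5.9), (5.10) and (5.12) give
$$\tilde f_1-f_2\le\big(3\sqrt K-\tfrac14K^{3/4}+o(1)\big)\kappa^2<-\kappa^2 .$$
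Thus $f=f_2+\psi$ on $U$.

*The later iterates.* Consider a model run from $U$. At $x_1$ we have
$$F-f_2\ge\big(\sqrt K-\eta_2/h+o(1)\big)\kappa^2>\kappa^2,\qquad t>-\frac{\kappa}{4h}.$$
By Lemma 5.3(a), both inequalities persist along the run.

It remains to check that the run stays inside $Q$. After $x_1$ its total length is at most $C\kappa$, so $|\bar t|\le C$. Its directions differ from $e_1$ by at most $CK\kappa$, so each $\bar\zeta_i$ changes by at most $CK$. In particular $z_2=O(\kappa^2)$. Then (5.5) and $\varepsilon_k\le\frac32\kappa$ show that the second component of $u^{(k)}$ has modulus at most $C\kappa$. So $\bar\zeta_2$ changes by at most $C$.

For large $K$, these changes are smaller than the margins $K^{3/2}$ and $K^{1/4}$ in the definition of $U$. The iterates and their limit therefore lie in the interior of $Q$, and $f=F$ near them.

Finally, $\lambda_0\varepsilon_0\le\kappa|t_0|+C\kappa^2$, while
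$$f(x_0)-f(x_1)\ge\kappa|t_0|-(3\sqrt K+C)\kappa^2,\qquad|t_0|\ge K^{3/4}\kappa .$$
So the first step satisfies (2.1) with $b_1=1/3$. Lemma 5.3(b) completes the proof. □

The fraction $1-\eta$ cannot be replaced by $1$. A sublevel set close to the minimum value has small gradients and hence $q(f)<1$, so Theorem 4.1 applies on a set of positive volume.

With exact line searches, the same examples apply to two other methods.

**Corollary 5.6.** *Let $\mathcal T$ be the differentiated retraction with $\nu\not\equiv0$, and take $f$ and $U$ from Theorem 5.4 or 5.5. With exact line searches, the following methods converge to nonstationary points from every point of $U$:*

1. *the Hestenes–Stiefel method in the form $p_0=-g_0$, $p_{k+1}=-g+\langle g,y\rangle s/\langle y,s\rangle$;*
2. *if $d=2$, the BFGS scheme [14, (2.13)] with $B_0=\mathrm{id}$.*

*Proof.* Exact steps give $\xi=0$. Then (3.4) is a positive multiple of the Hestenes–Stiefel direction, which is a descent direction orthogonal to $y$. This proves the first assertion.

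The BFGS scheme takes $p_k=-B_k^{-1}g_k$, $\hat B=\mathcal TB_k\mathcal T^{-1}$ and
$$B_{k+1}p=\hat Bp-\frac{\langle s,\hat Bp\rangle}{\langle s,\hat Bs\rangle}\hat Bs+\frac{\langle y,p\rangle}{\langle y,s\rangle}y .$$
Suppose that $B_k$ is symmetric positive definite and that the runs agree up to $x_{k+1}$. Then $\det\hat B>0$, and $\langle s,\hat Bs\rangle$ is a positive multiple of $-\langle s,\mathcal Tg_k\rangle=\langle y,s\rangle>0$.

In an orthonormal basis starting with $s/\|s\|$, the first two terms of the update form the matrix $\operatorname{diag}(0,\det\hat B/\hat B_{11})$. Hence $B_{k+1}$ is symmetric positive definite and $B_{k+1}s=y$. Its search direction is therefore a descent direction orthogonal to $y$. In dimension two this determines the direction. □

The corollary does not apply to conjugate gradient formulas whose denominator is a difference of line search derivatives, such as those in [11].

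## 6 Results on the Stiefel Manifold

Let $St(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\}$ carry the induced metric. We compare the QR retraction $qf(X+v)$, used in [14], with the polar retraction $(X+v)(I+v^Tv)^{-1/2}$.

**Corollary 6.1.** *Let $2\le p<n$, let $\mathcal T$ be the projection or the differentiated retraction, and use either rule.*

1. *For the QR retraction, $\nu\ge1/\sqrt2$ everywhere. Theorem 5.4 holds for both transports, and Theorem 5.5 holds for the differentiated retraction. The function $f$ can be a polynomial in the entries of $X$, and it is uniformly convex on all of $R_X^{-1}(\mathcal L)$ for every $X\in\mathcal L$.*
2. *For the polar retraction, $\nu\equiv0$. Theorem 4.1 applies to every $f$ that is uniformly convex on a compact sublevel set.*

*Proof.* For a tangent vector $v$, let $S=v^Tv$ and let $S_+$ be its strictly upper triangular part. The triangular factor of $X+tv$ is $I+t^2(S_++\frac12\operatorname{diag}S)+O(t^4)$. So the second derivative of the QR curve at zero is $-X(2S_++\operatorname{diag}S)$, and its tangential part is
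$$a_X(v,v)=X(S_+^T-S_+).$$

Take a unit vector $x_\perp$ with $X^Tx_\perp=0$, and put $u=x_\perp(e_1+e_2)^T/\sqrt2$, where $e_1,e_2$ are coordinate vectors of $\mathbb R^p$. Then $\|u\|=1$ and $\|a_X(u,u)\|=1/\sqrt2$. Moreover, $u$ is orthogonal to every value of $a_X$. Both cases of (2.3) give $\nu(X)\ge1/\sqrt2$. Polynomials are dense in $C^3(St(p,n))$, so the stability of the examples allows $f$ to be a polynomial.

By Lemma 5.2, it remains to show that the QR retraction is injective. Suppose that $qf(X+v)=qf(X+v')$. Then $X+v'=(X+v)(I+Z)$ with $Z$ upper triangular, and $(I+X^Tv)Z=X^T(v'-v)$ is skew-symmetric. If the first $i-1$ columns of $Z$ vanish, then so do the first $i$ entries of column $i$ of this skew-symmetric matrix. The leading $i\times i$ block of $I+X^Tv$ is invertible, because $X^Tv$ is skew-symmetric. So column $i$ of $Z$ vanishes as well, and by induction $Z=0$.

For the polar retraction the second derivative at zero is $-XS$, which is normal to the manifold. Hence $a_X=0$, as is known from [2], and $\nu\equiv0$ by (2.3). □

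In particular, Theorem 4.5 of [14] becomes false if Assumption B is removed, even on the compact manifold and with the retraction used in that paper. The test function $\operatorname{tr}(X^TAX)$ of [14] cannot reveal this effect. Its gradient is orthogonal to all $X\Omega$ with $\Omega$ skew-symmetric, so for the projection transport the defect term in Lemma 2.3 vanishes.
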